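\documentclass{article}

\usepackage{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\Nb}{\bar{N}}
\newcommand{\Lb}{\bar{L}}
\newcommand{\nany}{n_{\mathrm{any}}}
\newcommand{\nprop}{n_{\mathrm{prop}}}
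\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\rbr}[1]{\left(#1\right)}
\newcommand{\dotp}[2]{\langle #1,\,#2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}

\begin{document}

\title{Agreement only goes so far: \\
The sample complexity of multi-view knowledge transfer for every input distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{Wang19} showed that agreement with a teacher gives excess loss
$\calO(\gamma+\sqrt{\gamma L^*})$ from $n$ samples, where $L^*$ is the optimal
loss and $\gamma$ is $1/n$ times a constant that involves the input radius and,
for co-regularization, the top canonical correlation. We determine how far
$\gamma$ can be lowered for the student, on every joint distribution of the two
views. The answer is given by counting the eigenvalues of reweighted covariance
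matrices. Our lower and upper bounds match up to a factor $\log n$ for linear
predictors, and up to universal constants when the predictors are arbitrary
functions of finite views. We also determine, up to logarithms, the sample
complexity of students that may leave the hypothesis class.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In distillation~\citep{Hinton15} and in learning using privileged information
(LUPI,~\citealp{Vapnik09}), a student is trained with the help of a teacher
that is absent at test time. The teacher is a larger model in the first case,
and reads a second view of the input in the second. In both cases one hopes
that the student will need fewer labeled samples~\citep{Lopez16}.

\citet{Wang19} gave a common explanation for such savings. A student whose
predictions are close to those of a teacher lies in a small ellipsoid. For
convex, smooth and non-negative losses, regularized empirical risk minimization
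then reaches excess loss $\epsilon$ with
\begin{align} \label{e:wang}
\calO\rbr{\frac{R^2D^2}{\epsilon}\cdot\frac{\epsilon+L^*}{\epsilon}}
\end{align}
samples, where $R$ bounds the norm of the input, $D$ is the longest semi-axis
of the ellipsoid, and $L^*$ is the optimal loss.

The agreement regularizer is an expectation over the distribution of the two
views, so the learner is taken to know this distribution. Yet~\eqref{e:wang}
depends on it through two numbers only. Moreover, the features are whitened,
which makes $R^2$ at least their dimension, and the bound deteriorates as the
views get richer even if the task stays the same. We ask how many samples are
really needed, \emph{for each given distribution of the views}.

\paragraph{Our contributions}
We introduce the \emph{agreement dimension} $N(\gamma)$. It is the largest
number of eigenvalues above $\gamma$ that the covariance of a sub-population
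can have, per unit of its probability, in the coordinates where the ellipsoid
is a unit ball. Let $\gamma_n=\inf\{\gamma>0: N(\gamma)\le n\}$, which is at
most $R^2D^2/n$.
\begin{itemize}
\item On every distribution, a learner whose output stays in the ellipsoid has
worst-case excess loss $\Omega(\gamma_n+\sqrt{\gamma_nL^*})$, and this is
attained once $\gamma_n$ is multiplied by $1+\ln n$
(Theorem~\ref{thm:main} and Remark~\ref{rmk:rate}). For arbitrary learners, a
different formula in $N$ gives the sample complexity up to logarithms.
\item When teacher and student are arbitrary functions of finite views, the
factor $1+\ln n$ disappears. The first bound is then the minimax rate up to
universal constants, for every distribution, every $n$ and every $L^*$
(Theorem~\ref{thm:unrestricted}). This is our main technical result. It rests
on a spectral inequality that holds for the agreement regularizer and fails for
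general ellipsoids.
\item For distillation in dimension $d$, no distribution allows~\eqref{e:wang}
to be improved by more than $\calO(R^2/d)$ (Theorem~\ref{thm:distill}). For
LUPI, \eqref{e:wang} is the best bound that depends only on $R$ and the
canonical correlations, but it is off by an unbounded factor on simple
distributions (Theorem~\ref{thm:spectrum} and Remark~\ref{rmk:torus}).
\end{itemize}

\paragraph{Notations}
Vectors and matrices are written in bold, and $a_i$ is the $i$-th coordinate of
$\ba$. The vectors $\ba_{\le j}$ and $\ba_{\ge j}$ keep the indicated
coordinates of $\ba$ and have zeros elsewhere. We write $(t)_+=\max(t,0)$. A
\emph{weight} is a measurable function $\omega(\x)\in[0,1]$ with $\E\omega>0$.
It defines $\dotp{f}{g}_\omega=\E[\omega(\x)f(\x)g(\x)]$ and the seminorm
$\norm{f}_\omega$. Eigenvalues are listed in decreasing order.

\subsection{A brief review on agreement constraints}
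\label{sec:review}

Let $P$ be the distribution of the student's view $\x\in\mathbb{R}^d$ and the
teacher's view $\z$. We assume $\E[\x\x^\top]=\I$, $\E[\z\z^\top]=\I$ and
$\norm{\x}\le R$. The views need not be centered. The search spaces we study
have the form
\begin{align} \label{e:class}
\calC=\{\w_0+\A\uu:\ \norm{\uu}\le1\},\qquad D:=\norm{\A}_{\mathrm{op}}.
\end{align}
For distillation~\citep[Theorems~4 and~8]{Wang19}, the center $\w_0$ is the
teacher or its linear regression onto $\x$, and agreement is used in the form
$\norm{\w^*-\w_0}\le S$. Thus $\A=S\I$.

For LUPI with co-regularization~\citep[Lemma~10]{Wang19}, the hypotheses are
pairs with $\norm{\w},\norm{\vv}\le B$ and
$\E(\w^\top\x-\vv^\top\z)^2\le S^2$; we take the two norm bounds equal. Let
$\lambda_1\ge\dots\ge\lambda_d$ be the canonical correlations, that is, the
singular values of $\E[\x\z^\top]$ padded with zeros. Rotate $\x$ so that the
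left singular vectors are the coordinate axes. The teacher closest to $\w$ is
$\vv=\E[\z\x^\top]\w$. It has $\norm{\vv}\le\norm{\w}$ and discrepancy
$\sum_i(1-\lambda_i^2)w_i^2$. Hence the set of admissible students lies between
$\calC$ and $\sqrt2\,\calC$, where
\begin{align} \label{e:axes}
\w_0=\0,\qquad \A=\operatorname{diag}(D_1,\dots,D_d),\qquad
\frac1{D_i^2}=\frac1{B^2}+\frac{1-\lambda_i^2}{S^2}.
\end{align}
The constant called $D^2$ in Wang's lemma lies between $D_1^2$ and $2D_1^2$.

\section{Learning with smooth loss on a given distribution}
\label{sec:general}

A loss $\ell(a,y)\ge0$ is assumed to be convex and $1$-smooth in
$a\in\mathbb{R}$, with an arbitrary label set. For $\beta$-smooth losses,
divide $\epsilon$ and $L^*$ by $\beta$. Let $L(f)=\E\,\ell(f(\x),y)$. We may
assume $\w_0=\0$: in the upper bounds $\w_0^\top\x$ can be treated as part of
the label, and in the lower bounds it can be added to the labels. We then
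identify $\calC$ with the set of functions $\uu^\top\bphi$, $\norm{\uu}\le1$,
where $\bphi(\x)=\A^\top\x$.

A learner knows $P$, $\calC$, $\ell$, $\epsilon$ and $L^*$. It receives $n$
i.i.d.\ triples $(\x_t,\z_t,y_t)$ and returns a function $\hat f$ of $\x$. It
\emph{succeeds} if $\E L(\hat f)\le\min_\calC L+\epsilon$ for every conditional
law of $y$ under which $\min_\calC L\le L^*$. Let $\nany$ be the least $n$ such
that, for every loss, some learner succeeds. Define $\nprop$ in the same way
for \emph{proper} learners, which return $\hat f\in\calC$. Like~\eqref{e:wang},
both quantities refer to the worst loss in the family, and a particular loss
may be easier.

For a weight $\omega$, let $\mu_i(\omega)$ be the eigenvalues of
$\E[\omega\,\bphi\bphi^\top]$. For $\gamma>0$, the agreement dimension and its
trace version are
\begin{align*}
N(\gamma)=\sup_\omega\frac{\#\{i:\mu_i(\omega)>\gamma\}}{\E\omega},
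\qquad
\Nb(\gamma)=\sup_\omega\frac{\sum_i(\mu_i(\omega)/\gamma-1)_+}{\E\omega}.
\end{align*}
Both are at most $R^2D^2/\gamma$, because
$\sum_i\mu_i(\omega)\le R^2D^2\,\E\omega$.

\begin{lem} \label{lem:basic}
For $t\ge1$ we have $N(t\gamma)\le N(\gamma)/t$ and
$\Nb(t\gamma)\le\Nb(\gamma)/t$. If $\mu_i(\omega)>\gamma$, then
$\mu_i(\omega)\le\gamma N(\gamma)\,\E\omega/i$. Finally, with $0\ln0=0$,
\begin{align*}
N(2\gamma)\le\Nb(\gamma)\le N(\gamma)\ln N(\gamma).
\end{align*}
\end{lem}
\begin{proof}
The first claim follows by replacing $\omega$ with $\omega/t$. It gives
\begin{align*}
\#\{i:\mu_i(\omega)>t\gamma\}\le N(\gamma)\,\E\omega/t ,
\end{align*}
and letting $t$ increase to $\mu_i(\omega)/\gamma$ proves the second claim. The
integral of this count over $t\ge1$ equals $\sum_i(\mu_i(\omega)/\gamma-1)_+$.
The count vanishes for $t>N(\gamma)$, which gives the upper bound on $\Nb$.
Integrating over $[1,2]$ only gives the lower bound.
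\end{proof}

The next lemma shows that the features can be clipped to squared norm
$2\gamma\Nb(\gamma)$ with little effect on any predictor in $\calC$. The
clipping depends only on $P$ and $\A$, so it needs no labels.

\begin{lem} \label{lem:clip}
For every $\gamma>0$ there is a map $\bpsi(\x)\in\mathbb{R}^d$ such that
\begin{align*}
\norm{\bpsi(\x)}^2\le2\gamma\Nb(\gamma)\ \text{ for all }\x,
\qquad
\E[(\bphi-\bpsi)(\bphi-\bpsi)^\top]\preceq2\gamma\I .
\end{align*}
\end{lem}
\begin{proof}
Put $r^2=\gamma\Nb(\gamma)$. Let $\Pi$ be an orthogonal projection of rank $k$,
and let $\omega$ be the indicator of the event $\norm{\Pi\bphi}^2>2r^2$. Then
\begin{align*}
\E[\omega\norm{\Pi\bphi}^2]\le\sum_{i\le k}\mu_i(\omega)
\le k\gamma+r^2\,\E\omega
\le k\gamma+\tfrac12\E[\omega\norm{\Pi\bphi}^2],
\end{align*}
so $\E[\omega\norm{\Pi\bphi}^2]\le2k\gamma$.

Any $\W\succeq0$ of trace one can be written as $\sum_k\alpha_k\Pi_k$, where
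the $\Pi_k$ are nested projections of rank $k$, $\alpha_k\ge0$ and
$\sum_kk\alpha_k=1$. Let $k(\x)$ be the largest $k\ge0$ with
$\norm{\Pi_k\bphi(\x)}^2\le2r^2$, and take $\bpsi=\Pi_{k(\x)}\bphi$. The vector
$\Pi_k(\bphi-\bpsi)$ is zero unless $\norm{\Pi_k\bphi}^2>2r^2$, and its norm
never exceeds $\norm{\Pi_k\bphi}$. Therefore
\begin{align*}
\E[(\bphi-\bpsi)^\top\W(\bphi-\bpsi)]\le\sum_k\alpha_k\cdot2k\gamma=2\gamma .
\end{align*}
The left side is linear in $\W$, and convex and weakly lower semicontinuous in
$\bpsi$. The maps with $\norm{\bpsi}^2\le2r^2$ form a convex, weakly compact
subset of $L_2$. By the minimax theorem of~\citet{Sion58}, a single $\bpsi$
works for all $\W$.
\end{proof}

\begin{thm} \label{thm:main}
Let $\epsilon>0$, $L^*\ge0$, $\kappa=(\epsilon+L^*)/\epsilon$ and
$J=\lceil\log_2\kappa\rceil$. For every distribution $P$ and every
class~\eqref{e:class},
\begin{gather}
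\frac1{256}\,N\rbr{\frac{20\epsilon}{\kappa}}\ \le\ \nprop\ \le\
\left\lceil\Nb\rbr{\frac{\epsilon}{36\kappa}}\right\rceil, \label{e:proper}\\
\nany\ \ge\ \frac{\kappa}{10}\sup_{1\le s\le\kappa}\frac{N(20\epsilon/s)}{s^2}.
\label{e:any-lower}
\end{gather}
If $\epsilon\le D^2$, then also
\begin{align} \label{e:any-upper}
\nany\ \le\ \Bigg\lceil12\kappa\bigg(\sum_{j=0}^J
\Big[4^{-j}\Nb\big(2^{-j}\epsilon/36\big)\Big]^{1/4}\bigg)^4\Bigg\rceil .
\end{align}
The lower bound in~\eqref{e:proper} holds even if the output is only required
to lie in $\sqrt2\,\calC$.
\end{thm}

\begin{proof}
We prove~\eqref{e:any-upper} in Appendix~\ref{sec:improper} and the other
bounds here.

\emph{The hard instances.} We use least squares with a possibly missing label:
$\ell(a,y)=\frac12(a-y)^2$ for real $y$, and $\ell(a,\bot)=0$. Fix $\gamma$ and
a weight $\omega$, and put $p=\E\omega$. Select $k\ge1$ eigenvalues
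$\mu_i>\gamma$ of $\E[\omega\bphi\bphi^\top]$, with orthonormal eigenvectors
$\uu_i$. The functions $e_i=\uu_i^\top\bphi/\sqrt{\mu_i}$ are orthonormal for
$\dotp{\cdot}{\cdot}_\omega$, and $\bc^\top\be\in\calC$ whenever
$\norm{\bc}^2\le\gamma$.

Given $(\x,\z)$, let $y=\btheta^\top\be(\x)+\sigma Z$ with probability
$\omega(\x)$, where $Z$ is an independent standard Gaussian, and let $y=\bot$
otherwise. Then
$L(f)=\frac12\norm{f-\btheta^\top\be}_\omega^2+\frac12p\sigma^2$. Writing
$\hat c_i=\dotp{\hat f}{e_i}_\omega$, Bessel's inequality gives
\begin{align} \label{e:gain}
L(\hat f)\ge\tfrac12\norm{\hat\bc-\btheta}^2+\tfrac12p\sigma^2
=L(0)-\hat\bc^\top\btheta+\tfrac12\norm{\hat\bc}^2 .
\end{align}

\emph{Lower bounds for $\kappa<5$.} Take $\gamma=4\epsilon$ and $\sigma=0$, and
draw $\btheta$ uniformly from the sphere of radius $\sqrt\gamma$, so that
$\min_\calC L=0$. Let $V$ be the span of the $\be(\x_t)$ with $y_t\ne\bot$. It
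is independent of $\btheta$, and $\E\dim V\le np$. Negating the component of
$\btheta$ orthogonal to $V$ changes neither its law nor the data. So
$\E\norm{\hat\bc-\btheta}^2$ is at least the mean square of that component,
which is at least $\gamma(1-np/k)$. By~\eqref{e:gain}, success requires
$n\ge k/(2p)$. Hence $\nprop\ge\nany\ge N(4\epsilon)/2$, which implies both
lower bounds when $\kappa<5$.

\emph{Lower bounds for $\kappa\ge5$.} Now $L^*\ge\frac45\kappa\epsilon$. Let
$20\epsilon/\kappa\le\gamma\le4\epsilon$ and $r=4\epsilon/\sqrt\gamma$, so that
$r^2\le L^*$. Take $\sigma^2=L^*/p$ and $\theta_i=r\zeta_i/\sqrt k$, with
independent uniform signs $\zeta_i$. Then $L(0)\le L^*$. The predictor
$(\sqrt\gamma/r)\btheta^\top\be\in\calC$ improves on $L(0)$ by
$r\sqrt\gamma-\gamma/2\ge2\epsilon$. Let $\bar\btheta$ be the posterior mean of
$\btheta$. By~\eqref{e:gain}, success requires
\begin{align} \label{e:need}
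\epsilon\le\E\big[\hat\bc^\top\bar\btheta-\tfrac12\norm{\hat\bc}^2\big].
\end{align}

To bound $\E\bar\theta_i^2$, reveal the other signs as well, which can only
increase it. Condition on the inputs and on which labels are missing, and put
$\nu=\frac{r^2}{k\sigma^2}\sum_{t:\,y_t\ne\bot}e_i(\x_t)^2$. The posterior mean
of $\zeta_i$ has the form $\tanh(\nu\zeta_i+\sqrt\nu Z)$. Being a posterior
mean, its second moment equals its correlation with $\zeta_i$, which is
$\E\tanh(\nu+\sqrt\nu Z)$. This is at most $\nu$, because $\tanh$ is odd and
$1$-Lipschitz. Since $\E\nu=nr^2/(k\sigma^2)$, we get
\begin{align} \label{e:posterior}
\E\norm{\bar\btheta}^2\le\frac{np}{k}\cdot\frac{r^4}{L^*}.
\end{align}

For any learner, the right side of~\eqref{e:need} is at most
$\frac12\E\norm{\bar\btheta}^2$. Hence
\begin{align*}
n\ \ge\ \frac kp\cdot\frac{2\epsilon L^*}{r^4}
\ \ge\ \frac kp\cdot\frac\kappa{10}\rbr{\frac{\gamma}{4\epsilon}}^2 .
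\end{align*}
Choosing $\gamma=\min(4\epsilon,20\epsilon/s)\ge4\epsilon/s$ and optimizing
over $\omega$ proves~\eqref{e:any-lower}.

For~\eqref{e:proper}, take $\gamma=20\epsilon/\kappa$ and assume $N(\gamma)>0$.
Choose $\omega$ with at least $\frac34N(\gamma)p$ eigenvalues above $\gamma$.
By Lemma~\ref{lem:basic}, at most $\frac12N(\gamma)p$ of them exceed $2\gamma$.
Select those in $(\gamma,2\gamma]$, so that $k\ge N(\gamma)p/4$. If
$\hat f=\hat\uu^\top\bphi$ with $\norm{\hat\uu}^2\le2$, then
$\hat c_i=\sqrt{\mu_i}\,\hat\uu^\top\uu_i$ and $\norm{\hat\bc}^2\le4\gamma$.
Now~\eqref{e:need}, \eqref{e:posterior} and $r^2\le L^*$ give
\begin{align*}
\epsilon^2\le4\gamma\,\E\norm{\bar\btheta}^2
\le4\gamma r^2\,\frac{np}k=64\epsilon^2\,\frac{np}k ,
\end{align*}
and so $n\ge N(\gamma)/256$.

\emph{Upper bound in~\eqref{e:proper}.} Put $\alpha=1/(6\kappa)$,
$\gamma=\epsilon/(36\kappa)$ and $T(a)=(a+\epsilon/6)/(1-\alpha)$. For
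$0\le a\le L^*$,
\begin{align} \label{e:three}
T(T(T(a)))\le\frac{a+\epsilon/2}{1-3\alpha}\le a+\epsilon .
\end{align}
A non-negative $1$-smooth loss satisfies
$(\ell')^2\le2\ell$~\citep{Srebro10}. Thus
\begin{align} \label{e:perturb}
\ell(a+h,y)\le\Big(\sqrt{\ell(a,y)}+\frac{|h|}{\sqrt2}\Big)^2
\le\frac{\ell(a,y)}{1-\alpha}+\frac{h^2}{2\alpha},
\end{align}
and $\E(f-g)^2\le2\gamma$ implies $L(f)\le T(L(g))$.

We also use the regret bound of~\citet{Zinkevich03}. If $\uu_1=\0$ and
$\uu_{t+1}=\uu_t-\eta\bg_t$, with or without projection onto the unit ball,
then for any vectors $\bg_t$ and any $\norm{\uu^*}\le1$,
\begin{align} \label{e:regret}
\sum_{t=1}^n\bg_t^\top(\uu_t-\uu^*)
\le\frac1{2\eta}+\frac\eta2\sum_{t=1}^n\norm{\bg_t}^2 .
\end{align}

Let ${\uu^*}^\top\bphi$ minimize $L$ over $\calC$, and take $\bpsi$ from
Lemma~\ref{lem:clip}. If $\Nb(\gamma)=0$, then $\bpsi=\0$ and the zero
predictor succeeds. Otherwise let $n\ge\Nb(\gamma)$, and run the projected
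iteration with $\eta=3/(n\epsilon)$ and
$\bg_t=\ell'(\uu_t^\top\bpsi(\x_t),y_t)\,\bpsi(\x_t)$. Then
$\frac\eta2\norm{\bg_t}^2\le\alpha\,\ell(\uu_t^\top\bpsi(\x_t),y_t)$. By
convexity and~\eqref{e:regret}, the average
$\Lb=\frac1n\sum_t\E L(\uu_t^\top\bpsi)$ satisfies
\begin{align*}
\Lb\le L({\uu^*}^\top\bpsi)+\epsilon/6+\alpha\Lb,
\qquad\text{that is,}\qquad \Lb\le T(L({\uu^*}^\top\bpsi)).
\end{align*}
Return $\hat f=\bar\uu^\top\bphi\in\calC$, where $\bar\uu$ is the average
iterate. Exchanging $\bphi$ and $\bpsi$ costs one application of $T$ at
$\bar\uu$ and one at $\uu^*$. So $\E L(\hat f)\le T(T(T(\min_\calC L)))$,
and~\eqref{e:three} finishes the proof.
\end{proof}

\begin{rmk} \label{rmk:rate}
The relation $\gamma=\epsilon/\kappa$ is equivalent, up to constants, to
$\epsilon=\gamma+\sqrt{\gamma L^*}$. By Lemma~\ref{lem:basic}, factors in front
of $N$ and $\Nb$ can be moved into their arguments, and
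$\Nb((1+\ln n)\gamma)\le n$ for $\gamma>\gamma_n$. So the minimax excess loss
of proper learners is
\begin{align*}
\Omega\big(\gamma_n+\sqrt{\gamma_nL^*}\big)
\quad\text{and}\quad
\calO\big((1+\ln n)\gamma_n+\sqrt{(1+\ln n)\gamma_nL^*}\big).
\end{align*}
At $L^*=0$ the lower bound holds for all learners. Hence no method can replace
$R^2D^2/n$ in a bound of Wang's form by less than a constant times $\gamma_n$.
For arbitrary learners and general $L^*$, the bounds~\eqref{e:any-lower}
and~\eqref{e:any-upper} differ by constants, by the logarithm in
Lemma~\ref{lem:basic}, and by a factor of at most $(J+1)^4$. The last factor is
absent when the terms of the sum grow or decay geometrically.
\end{rmk}

\section{Lower bound for distillation}
\label{sec:distill}

When the search space is a ball around the teacher, constant weights already
show that little can be gained over~\eqref{e:wang}.

\begin{thm} \label{thm:distill}
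Let $\A=S\I$ and $\epsilon<S^2/20$. For every distribution $P$,
\begin{align*}
\frac{\kappa\,dS^2}{200\,\epsilon}\ \le\ \nany\ \le\ \nprop\ \le\
\left\lceil\frac{36\,\kappa R^2S^2}{\epsilon}\right\rceil .
\end{align*}
\end{thm}
\begin{proof}
For $\gamma<S^2$, a constant weight $\omega>\gamma/S^2$ has $d$ eigenvalues
above $\gamma$. Thus $N(\gamma)\ge dS^2/\gamma$. Apply~\eqref{e:any-lower} with
$s=1$, and~\eqref{e:proper} with $\Nb(\gamma)\le R^2S^2/\gamma$.
\end{proof}

\begin{rmk}
In the instances used for $s=1$ we have $\norm{\btheta}^2=\gamma$, so the best
of all predictors lies within distance $S$ of $\w_0$, as Wang's analysis
requires. Under that assumption alone, \eqref{e:wang} is therefore optimal on
every distribution with $R^2=\calO(d)$, whatever the student does with
unlabeled data.
\end{rmk}

\section{Sharp bounds for learning using privileged information}
\label{sec:lupi}

We now take the ellipsoid~\eqref{e:axes}. Wang's Lemma~10 concerns the sum of
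the teacher's and the student's losses. Our upper bounds apply to this sum by
treating each view separately, while our lower bounds concern the student
alone. By~\eqref{e:perturb} with $\alpha=\frac12$, a student in $\calC$ with
loss at most $L^*$ agrees with a teacher of loss at most $2L^*+S^2$. So for
$L^*\ge S^2$ the lower bounds also hold under the promise that the pair has
total loss $\calO(L^*)$. For $L^*\ll S^2$ this promise is an additional
assumption, which we do not study.

\subsection{Linear teachers and students}
\label{sec:linear}

One might hope to improve~\eqref{e:wang} by using all the canonical
correlations. They are not enough.

\begin{thm} \label{thm:spectrum}
For every $P$ and every $k$ with $D_k^2>\gamma$, we have
$N(\gamma)\ge kD_k^2/\gamma$. If the canonical coordinates satisfy
$|x_i|\le M$, then
\begin{align} \label{e:flat}
\Nb(\gamma)\le\frac{M^2}{\gamma}\sum_{i:\,D_i^2>\gamma}D_i^2 .
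\end{align}
For any $\lambda_1\ge\dots\ge\lambda_d$ in $[0,1]$ and any $R^2\ge2d$, there
are two centered distributions with these canonical correlations and with
$\norm{\x},\norm{\z}\le R$, such that the first satisfies~\eqref{e:flat} with
$M=1$ and the second has $N(\gamma)\ge R^2D_1^2/(2\gamma)$ for all
$\gamma<D_1^2$.
\end{thm}
\begin{proof}
The first claim follows from constant weights $\omega>\gamma/D_k^2$.

The nonzero $\mu_i(\omega)$ are the nonzero eigenvalues of the operator
$f\mapsto\sum_iD_i^2\dotp{f}{x_i}_\omega\,x_i$. The terms with $D_i^2\le\gamma$
sum to an operator of norm at most $\gamma$, since
$\E[\omega\x\x^\top]\preceq\I$. By Weyl's inequality,
$\sum_i(\mu_i(\omega)-\gamma)_+$ is at most the trace of the remaining terms.
This proves~\eqref{e:flat}.

For the examples, let the pairs $(x_i,z_i)$ be independent. Let $z_i=x_i$ with
probability $\lambda_i$, and let $z_i$ be an independent copy of $x_i$
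otherwise. In the first example, every $x_i$ is a uniform sign. In the second,
we change only $x_1$, which equals each of $\pm R/\sqrt2$ with probability
$1/R^2$ and is zero otherwise. For $\gamma/D_1^2<t\le1$, the weight
$t\cdot1\{x_1\ne0\}$ has mean $2t/R^2$ and $\mu_1\ge tD_1^2>\gamma$. Let $t$
decrease to $\gamma/D_1^2$.
\end{proof}

\begin{rmk} \label{rmk:log}
For linear predictors, the logarithm in Lemma~\ref{lem:basic} is needed. Take
the first example with $B=1$ and $S^2=\gamma=1/d$, and choose the $\lambda_i$
so that $D_i^2=1/\max(i,\ln d)$. The weight $\omega=1$ gives
$\Nb(\gamma)\ge(1-o(1))\,d\ln d$. On the other hand, a weight with
$\mu_1(\omega)>\gamma$ has $p=\E\omega\ge d^{-2}$. A projection $\Pi$ of rank
$k$ satisfies the sub-Gaussian bound $\E\exp(\norm{\Pi\x}^2/4)\le2^{k/2}$, so
Jensen's inequality gives $\E[\omega\norm{\Pi\x}^2]\le p(2k+8\ln d)$. By Weyl's
inequality for products,
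$\mu_{2k-1}(\omega)\le D_k^2\,p\,(2+8(\ln d)/k)\le10p/k$. Hence
$N(\gamma)\le20d$. We do not know whether the logarithm in
Remark~\ref{rmk:rate} is needed for linear predictors.
\end{rmk}

\subsection{Unrestricted teachers and students}
\label{sec:unrestricted}

Suppose now that both views take finitely many values, with an arbitrary joint
law. Encode each value by its indicator vector divided by the square root of
its probability. The views then have identity second moments, and every
function of a view is a linear predictor. Here $R^2$ is the inverse of the
smallest probability, so~\eqref{e:wang} grows at least linearly with the number
of values.

The teacher closest to a student $f$ is $\E[f(\x)\mid\z]$. Therefore
$\calC=\{f:Q(f)\le1\}$, where
\begin{align} \label{e:energy}
Q(f)=\frac1{B^2}\E\norm{f(\x)}^2+\frac1{2S^2}\E\norm{f(\x)-f(\x')}^2
\end{align}
and $\x,\x'$ are drawn independently given $\z$. We have
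$Q(\uu^\top\bphi)=\norm{\uu}^2$. We also use~\eqref{e:energy} for functions
with values in a Hilbert space, where it is the sum of $Q$ over the
coordinates. What distinguishes this setting is that $Q$ stays under control
when $f$ is composed with a nonlinear Lipschitz map.

\begin{thm} \label{thm:unrestricted}
For every joint distribution of two finite views and all $B,S,\gamma>0$,
\begin{align} \label{e:weak-strong}
\Nb(\gamma)\le76\,N(\gamma).
\end{align}
Consequently, for all $n\ge1$ and $L^*\ge0$, the minimax excess loss of proper
learners is
\begin{align*}
\Theta\big(\gamma_n+\sqrt{\gamma_nL^*}\big)
\end{align*}
with universal constants. For $L^*=0$ the same holds for arbitrary learners.
\end{thm}

\begin{proof}
Given~\eqref{e:weak-strong}, Theorem~\ref{thm:main} and Lemma~\ref{lem:basic}
yield
\begin{align*}
N(5120\,\epsilon/\kappa)\le\nprop\le\lceil N(\epsilon/(2736\,\kappa))\rceil ,
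\end{align*}
and $\nany\ge N(200\epsilon)$. The rates follow as in Remark~\ref{rmk:rate}.

To prove~\eqref{e:weak-strong}, write $N=N(\gamma)$ and suppose that
$76\gamma N<\rho^2<\gamma\Nb(\gamma)$ for some $\rho>0$. We pass the top
eigenfunctions of an extremal weight through a Gaussian feature map. The result
has small energy $Q$, and yet spreads over more directions than $N$ allows.

\emph{Step 1: an extremal weight.} Let $\omega$ maximize
\begin{align*}
\sum_i(\mu_i(\omega)-\gamma)_+-\rho^2\,\E\omega
\end{align*}
over all $[0,1]$-valued functions. The maximum exists by compactness, and it is
positive because $\rho^2<\gamma\Nb(\gamma)$. Put $p=\E\omega$, and let
$\mu_1\ge\dots\ge\mu_k$ be the eigenvalues above $\gamma$, so that
$1\le k\le Np$. Let $\uu_i$ be orthonormal eigenvectors and
$f_i=\uu_i^\top\bphi$. For $\bc\in\mathbb{R}^k$,
\begin{align} \label{e:diag}
Q\Big(\sum_ic_if_i\Big)=\norm{\bc}^2,\qquad
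\Big\lVert\sum_ic_if_i\Big\rVert_\omega^2=\sum_i\mu_ic_i^2 .
\end{align}
The objective at any $\omega'$ is at least
$\E[\omega'(\sum_if_i^2-\rho^2)]-k\gamma$, with equality at $\omega'=\omega$.
So $\sum_if_i(\x)^2\ge\rho^2$ wherever $\omega(\x)>0$, for otherwise setting
$\omega(\x)$ to zero would increase the objective. Thus the map
\begin{align*}
F=\frac{\sqrt2}{\rho}\,(f_1,\dots,f_k)
\end{align*}
satisfies $\norm{F(\x)}^2\ge2$ on the support of $\omega$.

\emph{Step 2: $F$ is rarely large in a fixed direction.} For every unit vector
$\bc$,
\begin{align} \label{e:cap}
P\big(\bc^\top F(\x)\ge\tfrac12\big)\le8\gamma/\rho^2 .
\end{align}
Otherwise, since $8\gamma/\rho^2<1/N$, this event supports a weight $\omega'$
with $8\gamma/\rho^2<\E\omega'<1/N$. The function $f=\sum_ic_if_i$ has
$Q(f)=1$, and $f^2\ge\rho^2/8$ on the event. Then $\mu_1(\omega')>\gamma$, and
we get the contradiction $N\ge1/\E\omega'>N$.

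\emph{Step 3: a function of small energy.} Let $s_i=1+4\ln(\mu_i/\gamma)$, so
that $s_1\ge\dots\ge s_k\ge1$. By Lemma~\ref{lem:basic},
$\prod_i(\mu_i/\gamma)\le(Np)^k/k!\le e^{Np}$. Hence $\sum_is_i\le5Np$. Let
$\Phi$ be the feature map of the Gaussian kernel
\begin{align*}
K(\ba,\bb)=\exp\Big(-\frac12\sum_is_i(a_i-b_i)^2\Big)
=\dotp{\Phi(\ba)}{\Phi(\bb)}
\end{align*}
on $\mathbb{R}^k$, and define $G(\x)=\Phi(F(\x))-\Phi(\0)$. We have
$\norm{\Phi(\ba)-\Phi(\bb)}^2=2-2K(\ba,\bb)\le\sum_is_i(a_i-b_i)^2$. Applying
this to both terms of~\eqref{e:energy} gives
\begin{align} \label{e:G}
Q(G)\le\frac2{\rho^2}\sum_is_i\,Q(f_i)\le\frac{10Np}{\rho^2}.
\end{align}

\emph{Step 4: test vectors.} Fix $\x$ with $\omega(\x)>0$ and put $\ba=F(\x)$.
Let $j$ be the least index with $\norm{\ba_{\le j}}\ge1$. Since
$\norm{\ba}^2\ge2$, we also have $\norm{\ba_{\ge j}}\ge1$. Set
$\bc=\ba_{\ge j}/\norm{\ba_{\ge j}}^2$, so that $\norm{\bc}\le1$ and
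$\bc^\top\ba=1$, and define
\begin{align*}
H(\x)=\Phi(\ba)+\sum_i\frac{c_i}{s_i}\,\partial_i\Phi(\ba).
\end{align*}
Differentiating $K$ gives
$\dotp{\partial_i\Phi(\ba)}{\Phi(\bb)}=s_i(b_i-a_i)K(\ba,\bb)$. It also shows
that $\Phi(\ba),\partial_1\Phi(\ba),\dots,\partial_k\Phi(\ba)$ are orthogonal,
with squared norms $1,s_1,\dots,s_k$. Therefore $\norm{H(\x)}^2\le2$ and
$\dotp{H(\x)}{\Phi(\bb)}=(\bc^\top\bb)\,K(\ba,\bb)$. The last expression
vanishes at $\bb=\0$, so
\begin{align*}
h_\x(\x'):=\dotp{H(\x)}{G(\x')}=\dotp{H(\x)}{\Phi(F(\x'))}
=\bc^\top F(\x')\,K(\ba,F(\x')).
\end{align*}
In particular, $h_\x(\x)=1$ and $h_\x^2\le2$ everywhere. We claim that
\begin{align} \label{e:h}
\norm{h_\x}_\omega^2\le18\gamma/\rho^2 .
\end{align}
Call $\x'$ \emph{near} if $\norm{(F(\x')-\ba)_{\le j}}\le\frac12$. At a near
point, $F(\x')$ has inner product at least $\frac12$ with the unit vector
$\ba_{\le j}/\norm{\ba_{\le j}}$. By~\eqref{e:cap}, the near points contribute
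at most $16\gamma/\rho^2$ to $\norm{h_\x}_\omega^2$. At all other points,
$K(\ba,F(\x'))^2\le e^{-s_j/4}\le\gamma/\mu_j$. As $\bc$ is supported on
indices $i\ge j$, \eqref{e:diag} gives
$\norm{\bc^\top F}_\omega^2\le2\mu_j/\rho^2$. So these points contribute at
most $2\gamma/\rho^2$, which proves~\eqref{e:h}.

\emph{Step 5: counting directions.} The functions $e_i=f_i/\sqrt{\mu_i}$,
$i\le k$, are orthonormal for $\dotp{\cdot}{\cdot}_\omega$. Every real function
$g$ of $\x$ has the form $\uu^\top\bphi$, and the remaining eigenvalues are at
most $\gamma$. Hence
$\norm{g-\sum_i\dotp{g}{e_i}_\omega e_i}_\omega^2\le\gamma Q(g)$. Apply this to
each coordinate of $G$. With $G_0=\sum_i\E[\omega e_iG]\,e_i$, we obtain
$\E[\omega\norm{G-G_0}^2]\le\gamma Q(G)$. By the Cauchy--Schwarz inequality
and~\eqref{e:G},
\begin{align*}
\E[\omega\dotp{H}{G-G_0}]\le\sqrt{2p}\,\sqrt{10\gamma Np/\rho^2}.
\end{align*}
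Next, Bessel's inequality gives
\begin{align*}
\dotp{H(\x)}{G_0(\x)}=\sum_ie_i(\x)\dotp{h_\x}{e_i}_\omega
\le\norm{\be(\x)}\,\norm{h_\x}_\omega .
\end{align*}
Since $\E[\omega\norm{\be}^2]=k\le Np$, it follows from~\eqref{e:h} that
\begin{align*}
\E[\omega\dotp{H}{G_0}]\le\sqrt{Np}\,\sqrt{18\gamma p/\rho^2}.
\end{align*}
The two expectations add up to $\E[\omega(\x)h_\x(\x)]=p$. Therefore
$\rho^2\le(\sqrt{20}+\sqrt{18})^2\gamma N<76\gamma N$, a contradiction.
\end{proof}

\begin{rmk} \label{rmk:torus}
Let $\x$ be a uniform vertex of the discrete torus $\mathbb{Z}_m^q$, with
$q\ge3$ fixed, and let $\z$ be a uniform edge at $\x$. Take $B=1$ and $S=1/m$.
The canonical coordinates are the real Fourier modes, which are bounded by
$\sqrt2$. For integer frequencies $\xi\in(-m/2,m/2]^q$,
\begin{align*}
D_\xi^{-2}=1+\frac{m^2}q\sum_{l=1}^q\sin^2\frac{\pi\xi_l}m
=\Theta(1+\norm{\xi}^2),
\end{align*}
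with constants depending on $q$. By Theorem~\ref{thm:spectrum}, both
$N(\gamma)$ and $\Nb(\gamma)$ are $\Theta(\gamma^{-q/2})$ for
$m^{-2}\le\gamma\le\frac12$. So for $\epsilon\le\frac1{40}$ and
$m^2\ge72\kappa/\epsilon$,
\begin{align*}
\nprop=\Theta\big(\kappa^{q/2}\epsilon^{-q/2}\big),\qquad
\nany=\Theta\big(\kappa^{\max(1,\,q/2-1)}\epsilon^{-q/2}\big),
\end{align*}
except that for $q=4$ the upper bound on $\nany$ has an extra factor $(J+1)^4$.
Neither depends on the resolution $m$, whereas~\eqref{e:wang} is
$\kappa m^q/\epsilon$. Moreover, leaving the class saves a power of $\kappa$.
Thus on a given distribution the shape $\gamma+\sqrt{\gamma L^*}$ of the
optimistic rate can itself be beaten, though only by an improper student.
\end{rmk}

\section{Related work}
\label{sec:related}

The optimistic rate, its analysis by gradient descent, and lower bounds for
worst-case input distributions are due to~\citet{Srebro10}. The agreement
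classes are those of~\citet{Wang19}, who builds on the use of canonical
correlations by~\citet{Kakade07} and on the analysis of co-regularization
by~\citet{Rosenberg07}. Like Wang's regularizer, our learners use the
population distribution of the views. We have not quantified how much unlabeled
data would replace it.

The closest work in aim is that of~\citet{Sabato13}, who characterize
large-margin classification by a margin-adapted dimension computed from the
covariance. Their lower bound concerns margin-error minimization with
independent sub-Gaussian features, and leaves the dependence on $\epsilon$
open. They show that the covariance alone cannot give such a bound for general
distributions. In our setting, the supremum over weights supplies the missing
information. \citet{Pathak23} obtain sharp rates for estimation over an
ellipsoid with a general random design, in a well-specified linear model with
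quadratic error. To our knowledge, matching bounds for the family of smooth
losses, on every input distribution and at every value of $L^*$, were not
known.

The class of Section~\ref{sec:unrestricted} also appears in self-supervised
learning, as the approximately view-invariant functions. \citet{Johnson23}
identify its optimal approximating subspaces, and \citet{Zhai24}
and~\citet{Oberman26} prove upper bounds for learning in related models. Upper
bounds for kernel methods often use a maximal leverage
score~\citep{Bach13,Kalogridis26}. Such a supremum over inputs can be dominated
by very rare points, which the clipping in Lemma~\ref{lem:clip} discounts. That
plain Laplacian regularization degenerates in examples like
Remark~\ref{rmk:torus} was shown by~\citet{Nadler09}.

For least squares over classes with entropy exponent $q>2$, \citet{Rakhlin17}
prove an upper bound $n^{-1/q}$ on the regret and a lower bound $n^{-1/(q-1)}$.
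These are the exponents of $\nprop$ and, for $q>4$, of $\nany$ in
Remark~\ref{rmk:torus} at $L^*=1$. Their lower bound shows that
misspecification can slow the rate, and our instances with $s>1$ exploit the
same effect through a standard hypercube prior. Their learner does not know the
design, so our upper bound does not close their gap.

Lemma~\ref{lem:clip} is modeled on the lemma of~\citet{Varopoulos74} that
splits a matrix into a part with bounded rows and a part with bounded columns.
The auxiliary sequences in the appendix follow a device
of~\citet{Nemirovski09}. In the language of spectral theory, $N(\gamma)$ is the
best constant in a Cwikel--Lieb--Rozenblum inequality at a single scale. For
Markov generators such inequalities follow from Sobolev
inequalities~\citep{Levin97,Frank10}, which impose a power law across scales,
whereas~\eqref{e:weak-strong} makes no such assumption. The idea of localizing
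a spectral embedding comes from higher-order Cheeger
inequalities~\citep{Lee14}. In our proof the localization is stronger along
larger eigenvalues, which is what avoids a logarithmic loss.

\clearpage
\appendix
\section{Improper learning with smooth and non-negative loss}
\label{sec:improper}

The learner clips the features at several scales and gives each scale its own
unconstrained parameter vector. At the fine scales, the accumulated gradient
noise has mean zero and lies in directions of small variance, so it affects the
loss only at second order.

\begin{lem}
Let $\epsilon\le D^2$. For $0\le j\le J$ put $\tau_j=2^{-j}\epsilon/36$ and
$b_j=[4^{-j}\Nb(\tau_j)]^{1/4}$, and let $b=\sum_jb_j$. If $n\ge12\kappa b^4$,
then for every loss some learner succeeds. In particular,
\eqref{e:any-upper} holds.
\end{lem}

\begin{proof}
The weight $\omega=1$ gives $\Nb(\tau_j)\ge D^2/\tau_j-1\ge1$. Hence
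$2^{-j}\le b_j^2$ and $b\ge1$. Let $\bpsi_j$ be given by Lemma~\ref{lem:clip}
at scale $\tau_j$. Put $\bdelta_0=\bpsi_0$, and
$\bdelta_j=\bpsi_j-\bpsi_{j-1}$ for $j\ge1$. By Lemma~\ref{lem:basic},
$\tau_j\Nb(\tau_j)$ is non-decreasing in $j$. So
$\norm{\bdelta_0}^2\le2\tau_0b_0^4$, and for $j\ge1$,
\begin{align} \label{e:increments}
\norm{\bdelta_j}^2\le8\tau_j\Nb(\tau_j),\qquad
\E[\bdelta_j\bdelta_j^\top]\preceq(4\tau_j+4\tau_{j-1})\I=12\tau_j\I .
\end{align}

Let $\eta_j=3b/(n\epsilon b_j)$, so that $\eta_j\tau_0=b/(12nb_j)$ and
$\sum_j1/(2n\eta_j)=\epsilon/6$. Starting from $\uu_{j,1}=\0$, iterate
\begin{align*}
f_t=\sum_{j=0}^J\uu_{j,t}^\top\bdelta_j,\qquad
\bg_{j,t}=\ell'(f_t(\x_t),y_t)\,\bdelta_j(\x_t),\qquad
\uu_{j,t+1}=\uu_{j,t}-\eta_j\bg_{j,t},
\end{align*}
and return $\hat f=\frac1n\sum_{t=1}^nf_t$. By convexity,
$\E L(\hat f)\le\Lb:=\frac1n\sum_t\E L(f_t)$. All second moments below are
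finite, by induction on $t$ using $(\ell')^2\le2\ell$ and~\eqref{e:perturb}.

Let $\bar\bg_{j,t}$ be the expectation of $\bg_{j,t}$ given the first $t-1$
samples. Define $\ba_{0,t}=\uu_{0,t}$, and
$\ba_{j,t}=-\eta_j\sum_{s<t}\bar\bg_{j,s}$ for $j\ge1$. With $\uu^*$, $\alpha$
and $T$ as in the proof of Theorem~\ref{thm:main}, put
\begin{align*}
f^\circ={\uu^*}^\top\bpsi_J,\qquad
h_t=\sum_{j\ge1}(\uu_{j,t}-\ba_{j,t})^\top\bdelta_j .
\end{align*}
Then $f_t-f^\circ-h_t=\sum_j(\ba_{j,t}-\uu^*)^\top\bdelta_j$, and convexity
gives
\begin{align*}
L(f_t)-L(f^\circ+h_t)\le\sum_{j=0}^J\bar\bg_{j,t}^\top(\ba_{j,t}-\uu^*).
\end{align*}

We average this over $t$ and take expectations. For $j=0$, replace
$\bar\bg_{0,t}$ by $\bg_{0,t}$ and apply~\eqref{e:regret}. The average is at
most
\begin{align*}
\frac1{2n\eta_0}+2\eta_0\tau_0b_0^4\,\Lb
\le\frac1{2n\eta_0}+\frac{b^4}{6n}\Lb .
\end{align*}
For $j\ge1$, apply~\eqref{e:regret} to the sequence $\ba_{j,t}$. The
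Cauchy--Schwarz inequality and~\eqref{e:increments} give
$\norm{\bar\bg_{j,t}}^2\le24\tau_jL(f_t)$, so the average is at most
\begin{align*}
\frac1{2n\eta_j}+12\eta_j\tau_j\Lb
=\frac1{2n\eta_j}+\frac{2^{-j}b}{nb_j}\Lb
\le\frac1{2n\eta_j}+\frac{b\,b_j}{n}\Lb .
\end{align*}
Summing over $j$ and using $b^2\le b^4$, we obtain
\begin{align} \label{e:improper-regret}
\Lb\le\frac1n\sum_t\E L(f^\circ+h_t)+\frac\epsilon6+\frac{7b^4}{6n}\Lb .
\end{align}

It remains to remove $h_t$. For $j\ge1$, the vector $\uu_{j,t}-\ba_{j,t}$ is a
sum of martingale differences. It has mean zero, and
\begin{align*}
\E\norm{\uu_{j,t}-\ba_{j,t}}^2\le\eta_j^2\sum_{s<t}\E\norm{\bg_{j,s}}^2
\le16\,\eta_j^2\,\tau_j\Nb(\tau_j)\,n\Lb .
\end{align*}
By~\eqref{e:increments}, the $j$-th term of $h_t$, evaluated at a fresh input
$\x$, has second moment at most
\begin{align*}
192\,\eta_j^2\tau_j^2\Nb(\tau_j)\,n\Lb
=192\,(\eta_j\tau_0)^2b_j^4\,n\Lb=\frac{4b^2b_j^2}{3n}\Lb .
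\end{align*}
Minkowski's inequality gives $\E h_t(\x)^2\le4b^4\Lb/(3n)$. Expand the loss
around $f^\circ$ by smoothness. The first-order term vanishes in expectation,
because $h_t$ has mean zero at every point and is independent of the fresh
sample. Hence
\begin{align*}
\E L(f^\circ+h_t)\le L(f^\circ)+\frac{2b^4}{3n}\Lb .
\end{align*}
Substituting into~\eqref{e:improper-regret} and using $2b^4/n\le\alpha$ yields
$\Lb\le T(L(f^\circ))$. Finally $\tau_J\le\epsilon/(36\kappa)$, so
$L(f^\circ)\le T(\min_\calC L)$. Since $T(a)\ge a$, the claim follows
from~\eqref{e:three}.
\end{proof}

\end{document}
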